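\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}

\title{The Blessing of Not-All-Equal without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NAE-$k$-SAT asks for an assignment that gives every clause both a true and a false literal. For fixed $k\ge3$, Liu (2018) showed how a deterministic $(k-1)$-SAT algorithm with running time $c^n2^{o(n)}$, where $1\le c\le 2-2/k$, yields a deterministic NAE-$k$-SAT algorithm with an explicit exponential bound, which is $1.326^n$ for $k=3$. We give a short, self-contained proof of this theorem, with the same bound for every $k$. It has two main steps:
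\begin{itemize}
\item The points of any nonempty set of NAE-satisfying assignments are close to each other on average. This is one application of the Cauchy--Schwarz inequality.
\item Consequently, the greedy algorithm covers these assignments by Hamming balls that are cheap to search.
\end{itemize}
These steps replace the linear program of the original proof, its explicit solution, and the probabilistic construction of generalized covering codes.
\end{abstract}

\section{Introduction}\label{intro}

An NAE-clause is the conjunction of two ordinary clauses, so NAE-$k$-SAT is no harder than $k$-SAT on the same $n$ variables. Liu \cite[Theorem 5]{Liu18b} showed that the second clause can be turned to advantage, an effect he named the \emph{blessing of NAE}. From a deterministic algorithm for $(k-1)$-SAT he obtained one for NAE-$k$-SAT that beat the deterministic $k$-SAT algorithms of the time (Fig.~\ref{table}). That theorem is the subject of this paper. We do not treat the separate approximation results of \cite{Liu18b}. We also claim no record running time, since sub-exponential algorithms have recently been announced (\S\ref{subexp}).

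The algorithm starts from a maximal set of variable-disjoint clauses. If the set is small, one tries all its solutions and is left with $(k-1)$-SAT. If it is large, one covers its solutions by Hamming balls and searches each ball. The difficulty is to find a good cover. The original proof does this in four stages, the last three of which are imported from \cite[\S3--4]{Liu18a}:
\begin{enumerate}
\item It writes down a distribution on the solutions of one clause, and verifies through binomial identities and a sign-reversing bijection that it solves a linear program.
\item It samples one code per radius from this distribution, and shows by a truncation and a union bound that together they are likely to form a cover.
\item It turns this existence proof into a construction by approximating set cover on blocks.
\item It covers the remaining variables by a second kind of code, whose radius is optimized through the entropy function.
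\end{enumerate}

We observe that no distribution is needed, because \emph{the points that are still uncovered always include a good center}. To see this it suffices to bound from below the average of $(k-1)^{-d(x,y)}$ over pairs of uncovered points, where $d$ is the Hamming distance. This average is a sum of squares, and Cauchy--Schwarz bounds it by exactly Liu's constant. Stages 1, 2 and 4 then disappear, and stage 3 becomes a direct analysis of a greedy algorithm that has no parameters. We keep the division into two cases, the use of blocks, and the ball search of Moser and Scheder.

After fixing notation in \S\ref{pre}, we discuss earlier work in \S\ref{related}. The proof occupies \S\ref{det} and ends with Theorem~\ref{main}. The ball search is the only earlier result used in that proof. We reprove it in Appendix~\ref{app}, so that nothing is left to a citation.

\begin{figure}[t]
\centering
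\caption{Bases of the running times, rounded up. The constant $\beta$ is defined in (\ref{constants}). The input base $c$ comes from polynomial-time $2$-SAT when $k=3$ and from \cite{Liu18a} otherwise. The bases $c'_k$ of Theorem~\ref{main} coincide with those of \cite{Liu18b}.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$k$ & $\beta$ & $c$ & NAE-$k$-SAT, $c'_k$ & $k$-SAT \cite{Liu18a} & $k$-SAT \cite{MS11}\\\hline
3 & $27/28$ & $1$ & $1.32573$ & $1.32793$ & $1.33334$\\
4 & $40/41$ & $1.32793$ & $1.49706$ & $1.49857$ & $1.50001$\\
5 & $5375/5456$ & $1.49857$ & $1.59888$ & $1.59946$ & $1.60001$\\
6 & $7749/7813$ & $1.59946$ & $1.66624$ & $1.66646$ & $1.66667$\\\hline
\end{tabular}
\end{figure}

\section{Notations}\label{pre}

The integer $k\ge3$ is fixed. We write $1$ for true and $-1$ for false, so an \emph{assignment} is a point $x\in\{\pm1\}^n$ and a \emph{literal} is $x_i$ or $-x_i$. For a set $S$ of indices, $x^S=\prod_{i\in S}x_i$. A \emph{clause} is a set of literals. It is \emph{satisfied} if one of them is true, and \emph{NAE-satisfied} if one is true and one is false. Clauses containing two opposite literals can be discarded, so the literals of a clause have distinct variables. A \emph{$k$-clause} has exactly $k$ literals, and a \emph{$k$-instance} is a set of clauses with at most $k$ literals each. Clauses are \emph{independent} if no two of them share a variable.

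Given a $k$-instance $F$, the problem (NAE-)$k$-SAT is to find an assignment that (NAE-)satisfies all its clauses, or to report that there is none. Let $\tilde F$ consist of the clauses $C$ and $\{-l: l\in C\}$ for all $C\in F$. An assignment NAE-satisfies $F$ exactly when it satisfies $\tilde F$.

The \emph{ball} with center $y$ and integer radius $r\ge0$ is $B(y,r)=\{x: d(x,y)\le r\}$. We give it the \emph{price} $(k-1)^r$. A \emph{cover} of a set is a list of balls whose union contains the set, and its price is the sum of their prices.

Logarithms are binary, and $\mathcal O(T)$ stands for $2^{o(n)}\cdot T$. We use the constants
\begin{equation}\label{constants}
b=\frac{2k-2}{k},\qquad R=\frac{k}{k-2},\qquad M=\sum_{\substack{S\subseteq[k]\\ |S|\text{ even}}}R^{|S|},\qquad \beta=1-\frac1M\in(0,1).
\end{equation}

\section{Related Work}\label{related}

\subsection{Local Search for (NAE-)$k$-SAT}

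Sch\"oning's random walk \cite{Sch99} solves $k$-SAT in time $\mathcal O(b^n)$. Dantsin et al.\ \cite{DGH02} replaced its random starting point by a covering code, built greedily on blocks of variables. Moser and Scheder derandomized the walk itself, and their result explains our choice of prices:

\begin{theorem}[\cite{MS11}]\label{ball}
There is a deterministic algorithm \textsf{Search} that takes a $k$-instance $G$, an assignment $y$ and an integer $0\le r\le n$, and in time $\mathcal O((k-1)^r)$ either returns a satisfying assignment of $G$ or fails. It does not fail if $B(y,r)$ contains a satisfying assignment.
\end{theorem}

With an ordinary covering code this gives only $\mathcal O(b^n)$. The idea of improving on $b^n$ through a maximal set of independent clauses is due to Hofmeister et al.\ \cite{HSSW02}, whose algorithm is randomized and for $k=3$. Makino et al.\ \cite{MTY13} derandomized it using balls of different radii. Liu extended their method to all $k$ by linear programming \cite{Liu18a}, and then to NAE-$k$-SAT \cite{Liu18b}. All four papers work from an explicit distribution of starting points.

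\subsection{Sub-exponential Algorithms}\label{subexp}

Two preprints of October 2026 \cite{Ope26,Cla26} report deterministic $2^{o(n)}$-time algorithms for satisfiability with clauses of fixed length. Further refutations of the Exponential-Time Hypothesis have followed \cite{MP26,Ring26}; the one in \cite{Ring26} combines a new algorithm for partition functions with the counting sparsification lemma. Applied to $\tilde F$, such an algorithm gives a far stronger bound than Theorem~\ref{main}, with all the work inside the cited result. We use none of these results, nor sparsification. Our stage-by-stage comparison is with \cite{Liu18b}, the only direct proof we know.

\subsection{Set Cover and Magnitude}

Both of our tools are known in other settings. Lemma~\ref{greedy} uses the harmonic-sum analysis of greedy weighted set cover \cite{Chv79}. Lemma~\ref{close} uses a principle from the theory of the \emph{magnitude} of a metric space \cite{Lei13}: a function of small norm that equals $1$ on a set forces the points of the set to be similar on average (see Meckes \cite[Theorem 4.1 and Proposition 4.4]{Mec15}). In that language, Liu's linear program asks for a nonnegative \emph{weighting}, up to scaling. Our contribution is to take the dual side, where the NAE condition supplies the function at once, and to feed the resulting inequality straight into the greedy algorithm.

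\section{Deterministic Algorithm for NAE-$k$-SAT}\label{det}

Algorithm~\ref{framework} runs two subroutines, each of which solves the problem by itself. As in \cite{Liu18b}, they are called \textsf{DLS} (derandomized local search) and \textsf{BR} (branching).

\begin{algorithm}[ht]
\caption{Framework for NAE-$k$-SAT}\label{framework}
\begin{algorithmic}[1]
\REQUIRE $k$-instance $F$
\ENSURE an NAE-satisfying assignment of $F$, or \textsf{Unsatisfiable}
\STATE choose a maximal set $\mathcal P$ of independent $k$-clauses of $F$
\STATE alternate between steps of \textsf{DLS}$(F,\mathcal P)$ and steps of \textsf{BR}$(F,\mathcal P)$
\STATE \textbf{return} the answer of the first to finish
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{dls}
There is a deterministic algorithm \textsf{DLS} that, given a $k$-instance $F$ and a set $\mathcal P$ of $p$ independent $k$-clauses of $F$, solves NAE-$k$-SAT on $F$ in time $\mathcal O(b^n\beta^p)$.
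\end{lemma}

We derive this from two lemmas about a single block of variables. In both, we are given $s\ge0$ independent $k$-clauses over $t$ variables, $X\subseteq\{\pm1\}^t$ is the set of assignments that NAE-satisfy all of them, and $L=b^t\beta^s$.

\begin{lemma}\label{close}
If $x$ and $y$ are drawn independently and uniformly from a nonempty set $U\subseteq X$, then
\[
\E\bigl[(k-1)^{-d(x,y)}\bigr]\ge 1/L .
\]
\end{lemma}

\begin{proof}
The number $(1+x_iy_i/R)/b$ equals $1$ if $x_i=y_i$, and $1/(k-1)$ otherwise. Multiply over $i\in[t]$ and expand. With $\mu_S=\E[x^S]$, this gives
\begin{equation}\label{squares}
\E\bigl[(k-1)^{-d(x,y)}\bigr]=b^{-t}\sum_{S\subseteq[t]}R^{-|S|}\mu_S^2 .
\end{equation}

For a multilinear polynomial $f=\sum_Sf_Sx^S$, put $N(f)=\sum_SR^{|S|}f_S^2$. For a clause $C=\{l_1,\dots,l_k\}$, put
\[
f_C=1-\frac{\prod_i(1+l_i)+\prod_i(1-l_i)}{2M}=1-\frac1M\sum_{\substack{S\subseteq[k]\\|S|\text{ even}}}\ \prod_{i\in S}l_i .
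\]
If $C$ is NAE-satisfied, both products in the first expression vanish, so $f_C=1$. The second expression gives $N(f_C)=(1-1/M)^2+(M-1)/M^2=\beta$.

Let $f$ be the product of the $f_C$ over the $s$ clauses. Then $f=1$ on $X$, and $N(f)=\beta^s$ because the factors have disjoint variables. By Cauchy--Schwarz and (\ref{squares}),
\[
1=\bigl(\E[f(x)]\bigr)^2=\Bigl(\sum_Sf_S\mu_S\Bigr)^2\le N(f)\sum_SR^{-|S|}\mu_S^2=L\cdot\E\bigl[(k-1)^{-d(x,y)}\bigr].\qedhere
\]
\end{proof}

\begin{lemma}\label{greedy}
A cover of $X$ with radii at most $t$ and price at most $(t+1)^2L$ can be found deterministically in time $2^{O(t)}$.
\end{lemma}

\begin{proof}
While the set $U\subseteq X$ of uncovered points is nonempty, add a ball that maximizes $|U\cap B(y,r)|/(k-1)^r$ over $y\in U$ and $0\le r\le t$. This takes time $2^{O(t)}$ in total. By Lemma~\ref{close}, some $y\in U$ satisfies
\[
\frac{|U|}{L}\le\sum_{x\in U}(k-1)^{-d(x,y)}\le\sum_{r=0}^t\frac{|U\cap B(y,r)|}{(k-1)^r},
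\]
so the maximum is at least $|U|/((t+1)L)$. Hence, if the chosen ball covers $j$ of the $u=|U|$ remaining points, its price is at most
\[
(t+1)L\cdot\frac ju\le(t+1)L\Bigl(\frac1u+\frac1{u-1}+\dots+\frac1{u-j+1}\Bigr).
\]
Over all steps, the sums in parentheses add up to $1+\frac12+\dots+\frac1{|X|}\le t+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dls}]
Split the variables into $O(\sqrt n)$ blocks of size $O(\sqrt n)$, so that each clause of $\mathcal P$ lies within one block. Say block $j$ has $t_j$ variables and $s_j$ clauses of $\mathcal P$. Apply Lemma~\ref{greedy} to every block. For every way of choosing one ball $B(y_j,r_j)$ from each of these covers, run \textsf{Search} on $\tilde F$ with center $(y_1,y_2,\dots)$ and radius $\sum_jr_j\le n$. Return any assignment found, and \textsf{Unsatisfiable} if all searches fail.

An NAE-satisfying assignment of $F$ is covered in every block. Distances add over blocks, so it lies in one of the searched balls, and the answer is correct. Prices multiply when radii add, so the total price of the searched balls is the product of the prices of the covers. This is at most
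\[
\prod_j(t_j+1)^2\,b^{t_j}\beta^{s_j}=2^{O(\sqrt n\log n)}\,b^n\beta^p .
\]
Building the covers takes time $2^{O(\sqrt n)}$. By Theorem~\ref{ball}, the whole running time is therefore at most $2^{o(n)}$ times the total price.
\end{proof}

The subroutine \textsf{BR} is that of \cite{Liu18b}. It tries the $(2^k-2)^p$ assignments to the variables of $\mathcal P$ that NAE-satisfy $\mathcal P$. Since $\mathcal P$ is maximal, every $k$-clause of $\tilde F$ contains one of these variables. Each trial therefore leaves a $(k-1)$-instance on $n-kp$ variables, which is passed to a $(k-1)$-SAT algorithm. It remains to compare the two running times.

\begin{theorem}[Liu's Bound for NAE-$k$-SAT]\label{main}
Fix $k\ge3$, and suppose that $(k-1)$-SAT can be solved deterministically in time $\mathcal O(c^n)$, where $c\ge1$. Let
\begin{align*}
D={}&\log(2^k-2)+\log\Bigl(k^k+\bigl(\tfrac{-k}{k-1}\bigr)^k\Bigr)+k\log\frac{2k-2}{kc}\\
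&-\log\bigl((2k-2)^k-2(k-2)^k+(-2)^k\bigr),
\end{align*}
and assume $D>0$, which holds in particular for all $c\le2-2/k$. Then Algorithm~\ref{framework} solves NAE-$k$-SAT deterministically in time $\mathcal O({c'_k}^n)$, where
\[
c'_k=(2^k-2)^\nu\,c^{1-k\nu}\qquad\text{and}\qquad\nu=\frac{\log(2k-2)-\log k-\log c}{D}.
\]
\end{theorem}

\begin{proof}
We have
\[
M=\frac{(1+R)^k+(1-R)^k}{2}=\frac{(2k-2)^k+(-2)^k}{2(k-2)^k}
\]
and $b^k\bigl(k^k+(\frac{-k}{k-1})^k\bigr)=(2k-2)^k+(-2)^k$. Hence $D=\log\frac{2^k-2}{\beta c^k}$, and the equation $\nu D=\log(b/c)$ says that $c'_k=b\beta^\nu$. Also $b^k=2^k(1-1/k)^k<2^{k-1}<2^k-2$, which shows that $D>0$ when $c\le b$.

Let $p=|\mathcal P|$. If $p\ge\nu n$, then $b^n\beta^p\le{c'_k}^n$, so \textsf{DLS} finishes in time by Lemma~\ref{dls}. If $p<\nu n$, then $\nu>0$, so $c<b$ and $c^k<2^k-2$. Thus $(2^k-2)^pc^{n-kp}\le(2^k-2)^{\nu n}c^{n-k\nu n}={c'_k}^n$, and \textsf{BR} finishes in time.
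\end{proof}

For $k=3$ we may take $c=1$. Then $M=28$, $\nu=\log\frac43/\log\frac{56}9$ and $c'_3=6^\nu<1.32573$. The other rows of Fig.~\ref{table} are computed in the same way.

\begin{remark}
The condition $D>0$ is not written in \cite{Liu18b}, but it is implicit there: that proof needs the bound for \textsf{BR} to increase with $p$, which is the stronger condition $c^k<2^k-2$. It cannot simply be dropped, since the formula for $c'_k$ tends to $0$ as $D$ tends to $0$ from below. It excludes only bases $c>b$, and \cite{MS11} already solves $(k-1)$-SAT with a base smaller than $b$.
\end{remark}

\begin{remark}
The gain over the $k$-SAT bound of \cite{Liu18a} holds for every $k\ge3$. For $k=3$ see Fig.~\ref{table}. For $k\ge4$, let $c<b$ be the base for $(k-1)$-SAT in that paper. Its base for $k$-SAT is the maximum over $u\ge0$ of $\min\{(2^k-1)^uc^{1-ku},\,b\beta_0^u\}$, where $\beta_0=1-(\frac{k-2}{2k-2})^k>\beta$. At $u=\nu>0$ both entries exceed $c'_k$.
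\end{remark}

\begin{thebibliography}{HSSW02}

\bibitem[Chv79]{Chv79} V. Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem[Cla26]{Cla26} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

\bibitem[DGH$^+$02]{DGH02} E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, and U. Sch\"oning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. \emph{Theoretical Computer Science}, 289(1):69--83, 2002.

\bibitem[HSSW02]{HSSW02} T. Hofmeister, U. Sch\"oning, R. Schuler, and O. Watanabe. A probabilistic 3-SAT algorithm further improved. In \emph{STACS}, pages 192--202, 2002.

\bibitem[Lei13]{Lei13} T. Leinster. The magnitude of metric spaces. \emph{Documenta Mathematica}, 18:857--905, 2013.

\bibitem[Liu18a]{Liu18a} S. C. Liu. Chain, generalization of covering code, and deterministic algorithm for $k$-SAT. In \emph{ICALP}, 2018. Full version: arXiv:1804.07901.

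\bibitem[Liu18b]{Liu18b} S. C. Liu. The curse and blessing of not-all-equal in $k$-satisfiability. arXiv:1809.04312, 2018.

\bibitem[Mec15]{Mec15} M. W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. \emph{Potential Analysis}, 42:549--572, 2015. arXiv:1308.5407.

\bibitem[MP26]{MP26} N. Mazor and R. Pass. Counting from geographic information retrieval: An elementary refutation of ETH. ECCC TR26-347, 2026.

\bibitem[MS11]{MS11} R. A. Moser and D. Scheder. A full derandomization of Sch\"oning's $k$-SAT algorithm. In \emph{STOC}, 2011.

\bibitem[MTY13]{MTY13} K. Makino, S. Tamaki, and M. Yamamoto. Derandomizing the HSSW algorithm for 3-SAT. \emph{Algorithmica}, 67(2):112--124, 2013. arXiv:1102.3766.

\bibitem[Ope26]{Ope26} OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

\bibitem[Ring26]{Ring26} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}. arXiv:2612.34699, 2026.

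\bibitem[Sch99]{Sch99} U. Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. In \emph{FOCS}, pages 410--414, 1999.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{ball}}\label{app}

The argument below is Moser and Scheder's \cite{MS11}. The proof in \cite{Liu18b} relies on it as well, and we include it only for completeness.

\paragraph{A code.}
Let $t=k\lceil\sqrt n\rceil$ and $\Delta=t-2t/k\ge\sqrt n$. The most likely value of a binomial variable with parameters $t$ and $1/k$ is $t/k$, so $\binom{t}{t/k}(k-1)^{t-t/k}k^{-t}\ge1/(t+1)$. A Hamming ball of radius $t/k$ in $[k]^t$ has at least $\binom{t}{t/k}(k-1)^{t/k}$ points, and hence holds at least a fraction $\delta=(k-1)^{-\Delta}/(t+1)$ of $[k]^t$. By averaging over centers, every subset of $[k]^t$ has at least a fraction $\delta$ of its points in one such ball. The greedy algorithm therefore finds, in time $2^{O(t)}$, a set $W\subseteq[k]^t$ within distance $t/k$ of every point, with
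\[
|W|\le(1+t\ln k)/\delta=K(k-1)^\Delta,\qquad\text{where }K=(t+1)(1+t\ln k).
\]

\paragraph{The algorithm.}
\textsf{Search}$(G,y,r)$ fails if $r<0$. Otherwise it takes a maximal set $Q$ of independent $k$-clauses of $G$ that are falsified by $y$, and proceeds according to the size of $Q$. To check correctness, suppose that $x\in B(y,r)$ satisfies $G$.

\emph{Case $|Q|<t$.} Fix the variables of $Q$ in all possible ways, and let the unfixed variables keep their values from $y$. If the current assignment satisfies $G$, return it. Otherwise take a falsified clause. By the maximality of $Q$, it has at most $k-1$ unfixed variables. Branch on which of them to flip and fix, and repeat, down to depth $r$. If the values fixed so far agree with $x$, then some branch preserves this and removes one disagreement with $x$. So a satisfying assignment is found. This case takes time $2^{O(t)}(k-1)^r$.

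\emph{Case $|Q|\ge t$.} Take distinct $C_1,\dots,C_t\in Q$. For $w\in W$, obtain $y^w$ from $y$ by flipping the $w_i$-th variable of $C_i$ for every $i\in[t]$. Call \textsf{Search}$(G,y^w,r-\Delta)$ for all $w\in W$, and return any assignment found. Choose $w^*\in[k]^t$ such that $x$ makes the $w^*_i$-th literal of $C_i$ true for every $i$. Some $w\in W$ differs from $w^*$ in at most $t/k$ places. For this $w$, at least $t-t/k$ flips move towards $x$ and at most $t/k$ move away. Thus $d(x,y^w)\le r-\Delta$, and this call succeeds by induction on $r$.

\paragraph{Running time.}
At depth $i\le r/\Delta\le\sqrt n$ there are at most $K^i(k-1)^{i\Delta}$ calls. Each takes time $2^{O(t)}(k-1)^{r-i\Delta}$, not counting its recursive calls of nonnegative radius. The total is at most $2^{O(t)}K^{\sqrt n}(k-1)^r=2^{O(\sqrt n\log n)}(k-1)^r$. \qed

\end{document}
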